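# Approximation Limits for Assortment Selection Under Multiattribute Locational Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honhon, Jonnalagedda, and Pan (2012) find an optimal assortment in polynomial time when products and customers lie on a line. We study how far this result extends to several attributes, with Euclidean distance and finitely many customer locations. With three attributes and a fixed cost per product, it is NP-hard to approximate the optimal profit within $n^{1-\varepsilon}$, even if the $n$ products differ only in location. This exponent is tight. Without any fixed cost or penalty, and with products that differ only in location and purchasing cost, three attributes encode Max 2-CSP at polynomial size. This rules out every constant ratio unless P = NP, and the ratio $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial algorithms. Three is the threshold: with two attributes, the gain over the empty assortment has a quasi-polynomial approximation scheme, provided that no sale is worse than a lost sale. Without that proviso, it is NP-hard to decide whether any two-attribute assortment is profitable.

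## 1. Introduction

Horizontally differentiated products seldom differ in just one way. A coffee has a roast, an acidity, and a body, and a paint color has three coordinates. A retailer who has mapped her candidate products and her customers' ideal points onto such attributes must still decide what to carry. Each additional product attracts nearby customers, but it takes up space and may draw them away from more profitable items.

With one attribute, Honhon et al. (2012) solve this problem as a shortest path problem in $O(n^6)$ time. They allow product-specific prices and costs, a fixed carrying cost, and penalties for substitution and lost sales. With unrestricted preference rankings, Aouad et al. (2018) show that the problem is NP-hard to approximate within $n^{1-\varepsilon}$. A model with a few attributes might be expected to resemble the first case, since it generates only polynomially many rankings and substitution is governed by distance.

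In this paper we show that this expectation fails at three attributes. With a fixed cost, the ratio $n^{1-\varepsilon}$ is NP-hard even for products that are identical apart from location (Proposition 1). Without a fixed cost, differences in purchasing cost suffice to encode Max 2-CSP (Proposition 2). In both constructions each customer simply buys the nearest offered product within distance one.

Neither lower bound extends to two attributes unless NP has quasi-polynomial algorithms. In the plane we obtain a $1-\varepsilon$ fraction of the optimal gain in quasi-polynomial time, as long as no sale is worse for the retailer than a lost sale (Proposition 3). This condition cannot be dropped (Proposition 4).

Earlier positive results rely on a line or a tree. Gaur and Honhon (2006) choose product locations on a line. Aouad et al. (2021) give dynamic programs for structured rankings, including quasi-convex ones, and Paul et al. (2018) treat rankings that follow paths in a tree. The reduction of Aouad et al. (2018) reads its rankings off an arbitrary graph and gives no bound for a fixed number of attributes. We know of no earlier inapproximability result for the locational assortment problem in fixed dimension. Related geometric work, and the techniques we borrow, are discussed in each subsection of §3.

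Section 2 sets up the model, §3 states the results, and §4 concludes. The proofs are in the electronic companion that follows §4.

## 2. Model

We use the model of Honhon et al. (2012, §3.2), with the line replaced by $\mathbb R^D$. Product $j\in\mathcal N=\{1,\dots,n\}$ has location $x_j$, reservation price $Z_j$, selling price $r_j$, and variable cost $c_j$. Its margin is $\pi_j=r_j-c_j$. There are $m$ customer segments. Segment $\ell$ is located at $y_\ell$ and forms a proportion $\alpha_\ell$ of the population. All data are rational and written in binary.

A customer at $y$ obtains utility
$$U(y,j)=Z_j-r_j-d\,\|y-x_j\|$$
from product $j$, where $d>0$ and the norm is Euclidean. He *accepts* $j$ if $U(y,j)\ge0$, that is, if he is within the *radius* $L_j=(Z_j-r_j)/d$ of $x_j$. His *type* lists the products he accepts by decreasing utility, with ties going to the lower index. He buys the first offered product on this list.

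The retailer pays $K\ge0$ per offered product, a nondecreasing penalty $f(k)$ when a customer buys his $k$th choice, and a penalty $p$ per lost sale. Let $g_\ell(j)=\alpha_\ell[\pi_j+p-f(k)]$ if $j$ is the $k$th choice of segment $\ell$, and $g_\ell(j)=0$ if the segment does not accept $j$. Let $j_\ell(S)$ be the segment's highest-utility product in $S$. The profit $\Pi(S)$ satisfies
$$\Phi(S):=\Pi(S)+p=\sum_{\ell=1}^m g_\ell(j_\ell(S))-K|S|,\qquad \Phi(\varnothing)=0. \tag{1}$$

Thus $\Phi$ is the gain over the empty assortment. We write $\Phi^*$ and $\Pi^*$ for the optimal values. An algorithm has *ratio* $\rho$ if it always returns $S$ with $\Phi(S)\ge\Phi^*/\rho$. All our lower bounds have $p=0$, so they apply to profit itself.

**Assumption 1.** No sale is worse than a lost sale: $\pi_j+p\ge f(n)$ for all $j$.

We invoke this assumption only where stated. It makes every $g_\ell(j)$ nonnegative, so that $\Phi(S)\le\sum_{j\in S}\Phi(\{j\})$. The best assortment with at most one product then has ratio $n$.

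We call the products *identical* if they share the same $Z_j$, $r_j$, and $c_j$. *Quasi-polynomial* time means $2^{(\log I)^{O(1)}}$ on inputs of length $I$.

## 3. Optimization

### 3.1. Three Attributes with a Fixed Cost

Geometric problems in $\mathbb R^3$ can encode nonplanar structure. For example, Har-Peled and Quanrud (2017) prove APX-hardness for independent sets of triangles, and de Berg and Kisfaludi-Bak (2026) encode satisfiability in weighted domination by unit balls.

Our starting point is a pair of linked unit circles, each passing through the center of the other. Edelsbrunner and Pach (2024) use this configuration to obtain quadratically many voids in a union of congruent balls. We put the products near one circle and the customers near the other. All product–customer distances then equal one up to fourth-order terms, and the next lemma lets us choose those terms.

**Lemma 1.** *Give each product $j$ a rational $t_j>0$ and a polynomial $A_j$. Give each segment $\ell$ a rational $s_\ell>0$ and a polynomial $B_\ell$. Suppose the polynomials have rational coefficients, degree at most two, and no constant term, and that*
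$$\Delta(j,\ell)=A_j(s_\ell)+B_\ell(t_j)-1 \tag{2}$$
*is never zero. In polynomial time we can find locations in $\mathbb Q^3$ such that, when all radii equal one:*

(i) *segment $\ell$ accepts $j$ if and only if $\Delta(j,\ell)>0$;*

(ii) *segment $\ell$ strictly prefers $i$ to $j$ whenever $\Delta(i,\ell)/t_i^2>\Delta(j,\ell)/t_j^2$.*

A concave quadratic with no constant term is positive at one scale, negligible at smaller scales, and negative at larger ones. Hence (2) gives a customer two separate reasons to accept a product: the product's polynomial can select him, or his polynomial can select the product.

**Lemma 2.** *In time polynomial in $n$ we can place $n$ products of radius one in $\mathbb Q^3$ and, for every $1\le i\le j\le n$, a segment that accepts exactly the products in $\{i,j\}$.*

**Example 1.** Let $\psi(z)=z(4-2z)$. For segment $\{1,3\}$ and product $k$, the construction gives $\Delta=\psi(16^{k-3})+\psi(16^{1-k})-1$. For $k=1,2,3,4$, this is approximately $1.02$, $-0.52$, $1.02$, and $-449$. The segment accepts products 1 and 3 only.

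The shortest path method works because a product on a line competes with at most two offered neighbors. Lemma 2 shows that with three attributes the pattern of competition can be any graph.

**Proposition 1.** *For $D=3$ and every $\varepsilon>0$, it is NP-hard to achieve ratio $n^{1-\varepsilon}$. This holds with identical products, $K>0$, $f=p=0$, and customers who each accept at most two products.*

These instances satisfy Assumption 1, so ratio $n$ is achievable on them. In the worst case, no efficient method does much better than offering a single product, unless P = NP.

### 3.2. Three Attributes Without a Fixed Cost

In Proposition 1, profit is a small difference between sales and carrying costs. We now set $K=f=p=0$, so that cannibalization is the only reason to withhold a product.

Aouad et al. (2018) express independent set in this way using geometrically increasing margins. Their reduction needs, for each vertex, one customer who accepts that vertex and all its lower-indexed neighbors. Lemma 2 does not supply such customers. We construct them for a one-sided variant of the conflict graphs of Feige et al. (1996), and then show that this variant is sufficient.

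Give the products distinct quadruples $(X_j,a_j,Y_j,b_j)\in\{1,\dots,n\}^4$. Read a quadruple as "left variable $X_j$ has label $a_j$, and right variable $Y_j$ has label $b_j$." Write $i\to j$ if either

- $X_i=X_j$ and $a_i<a_j$; or
- $(X_i,a_i)\le(X_j,a_j)$ lexicographically, $Y_i=Y_j$, and $b_i<b_j$.

**Lemma 3.** *In polynomial time we can place these $n$ products, with radius one, and $n$ segments in $\mathbb Q^3$ so that the type of segment $j$ consists of the products $i$ with $i\to j$, in some order, followed by $j$.*

**Example 2.** The quadruples $(1,1,1,1)$, $(1,2,1,2)$, and $(2,1,1,2)$ give types $(1)$, $(1,2)$, and $(1,3)$. Take margins $6,36,216$ and unnormalized segment sizes $1/6,1/36,1/216$. Offering everything earns $43/36$, because all customers buy product 1. Offering the mutually consistent products 2 and 3 earns $2$.

An instance of bipartite *Max 2-CSP* is a nonempty set $\mathcal Q$ of quadruples $(X,a,Y,b)$. A labeling gives each left and right variable one label, and its value is the number of quadruples it agrees with. Let $\operatorname{val}(\mathcal Q)$ be the largest value. Label Cover is a special case.

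**Proposition 2.** *Given $\mathcal Q$, we can construct in polynomial time a number $\Lambda>0$ and an instance with $D=3$, $n=m=|\mathcal Q|^3$, $K=f=p=0$, positive margins, and common values of $Z_j$ and $r_j$, such that*
$$\operatorname{val}(\mathcal Q)\le\Lambda\Pi^*\le\operatorname{val}(\mathcal Q)+2 .$$

**Corollary 1.** *For the class of instances in Proposition 2:*

(a) *every constant ratio is NP-hard to achieve;*

(b) *for every $\varepsilon\in(0,1)$, no quasi-polynomial algorithm has ratio $2^{(\log n)^{1-\varepsilon}}$, unless all of NP has quasi-polynomial algorithms;*

(c) *if, for some $\gamma>0$, 3SAT formulas of length $\sigma$ cannot be decided in time $O(2^{\sigma^\gamma})$, then for some $\delta>0$ no polynomial algorithm has ratio $n^{\delta/\log\log n}$.*

Propositions 1 and 2 extend to every $D\ge3$ by adding zero coordinates. They use only comparisons of distances. They therefore also hold for quadratic disutility, or any other strictly increasing function of Euclidean distance.

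### 3.3. Two Attributes

For the plane we adapt the recursive separator method of Adamaszek et al. (2019), in the Voronoi form that Pilipczuk et al. (2018) developed for packing and covering. The idea is to commit to a small set of products, which then shield different parts of the market from one another.

We work on a network whose vertices $z$ each carry a strict ranking $\succ_z$ of all products. For nonempty $R\subseteq\mathcal N$ and $i\notin R$, the *region* of $i$ is
$$\Gamma_i(R)=\{z: i\succ_z j\text{ for all }j\in R\}.$$

**Lemma 4.** *For $D=2$ we can construct in polynomial time a connected planar graph $\mathcal H$, with a vertex set $V$ of size $O(n^2m^2)$ containing every $x_j$ and $y_\ell$, and rankings $\succ_z$ that agree with the customers' rankings at the $y_\ell$. For every nonempty $R$:*

(i) *each nonempty region $\Gamma_i(R)$ is connected and contains $x_i$;*

(ii) *$\mathcal H$ has a spanning forest of at most $|R|$ rooted trees such that any region containing a vertex also contains its descendants.*

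**Lemma 5.** *Let a connected planar graph have nonnegative vertex weights and a spanning forest of $k$ rooted trees. There is a set $W$ of at most $131\sqrt k$ vertices such that deleting $W$ and all its ancestors leaves no component with more than half the total weight.*

Given $\varepsilon\in(0,1/2)$, set
$$h_0=\lceil\log_2(4n/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{2h_0},\qquad \omega=\left\lceil\left(\frac{131\ln(2|V|)}{\eta}\right)^2\right\rceil .$$
In the algorithm, $O$ holds the products already offered and $C$ holds the candidates. The initial call is $\text{Solve}(\varnothing,\mathcal N,h_0)$.

**Algorithm 1** ($\text{Solve}(O,C,h)$ for the Two-Attribute Model)

1. If $h=0$, return $\varnothing$.
2. For every nonempty $R\subseteq C$ with $|R|\le\omega$, and every $W\subseteq V$ with $|W|\le131\sqrt\omega$:
   - Keep the products $i\in C\setminus R$ whose region $\Gamma_i(R)$ is nonempty and avoids $W$.
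   - Join two kept products if their regions intersect. Let $C_1,\dots,C_k$ be the connected groups.
   - Compute $S_e=\text{Solve}(O\cup R,C_e,h-1)$ for $e=1,\dots,k$, and record $R\cup S_1\cup\dots\cup S_k$.
3. Among $\varnothing$ and the recorded sets, return a set $S$ maximizing $\Phi(O\cup S)$.

**Proposition 3.** *For $D=2$, under Assumption 1, Algorithm 1 returns $S$ with $\Phi(S)\ge(1-\varepsilon)\Phi^*$. Its running time is $2^{O(\varepsilon^{-2}\log^6(nm/\varepsilon))}$ times a polynomial in the input length.*

The one-attribute algorithm is exact and does not need Assumption 1. Both features are lost in the plane.

**Proposition 4.** *For $D=2$, identical products, and $p=0$:*

(a) *computing $\Pi^*$ is NP-hard, even when $f=0$ and Assumption 1 holds;*

(b) *if Assumption 1 is dropped, deciding whether $\Pi^*>0$ is NP-hard. No polynomial algorithm then has a finite ratio unless P = NP.*

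## 4. Conclusion

Table 1 collects the results. The first column is due to Honhon et al. (2012), and QPTAS denotes a quasi-polynomial approximation scheme.

**Table 1. Complexity by Number of Attributes**

| Cost structure | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Positive margins, $K=f=p=0$ | Polynomial | QPTAS | No ratio $2^{(\log n)^{1-\varepsilon}}$ ᵃ |
| Any costs satisfying Assumption 1 | Polynomial | NP-hard, QPTAS | Ratio $n$, but not $n^{1-\varepsilon}$ ᵇ |
| Unrestricted penalties | Polynomial | No finite ratio ᵇ | No finite ratio ᵇ |

ᵃ Unless NP has quasi-polynomial algorithms. ᵇ In polynomial time, unless P = NP.

For a modeler, the lesson is that a small number of attributes does not by itself make assortment selection tractable, even when all products have the same price and appeal.

These are worst-case results. The three-attribute instances use finitely many customer locations and exponentially small utility differences. They do not address smooth customer densities or substantial choice noise.

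Proposition 2 also uses widely dispersed margins. Some dispersion is necessary: when $K=f=p=0$, the best margin-ordered assortment has ratio $1+\ln(\pi_{\max}/\pi_{\min})$ (Berbeglia and Joret 2020).

Two questions remain open. The first is whether Proposition 3 can be achieved in polynomial time. The second is whether some ratio $n^\delta$ is NP-hard with three attributes and $K=f=p=0$. By Proposition 2, polynomial-factor hardness of Max 2-CSP would imply that it is.

## Electronic Companion

### Proof of Lemma 1

Write $A_j(s)=\mu s+\mu's^2$ and $B_\ell(t)=\nu t+\nu't^2$. Put $u=1/s_\ell$ and $v=1/t_j$. The numbers $\mu,\mu',v$ depend only on $j$, and $\nu,\nu',u$ depend only on $\ell$. For a common parameter $\theta\in(0,1)$, set
$$x_j=\left(\frac{\theta^3\mu v^2}{4},\ \theta v,\ 1-\frac{\theta^2v^2}{2}-\frac{\theta^4(v^4+2\mu'v^2)}{8}\right),$$
$$y_\ell=\left(\theta u,\ \frac{\theta^3\nu u^2}{4},\ \frac{\theta^2u^2}{2}+\frac{\theta^4(u^4+2\nu'u^2)}{8}\right).$$
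Up to terms in $\theta^6$ and $\theta^8$, the three squared coordinate differences are
$$\theta^2u^2-\tfrac12\theta^4\mu uv^2,\qquad \theta^2v^2-\tfrac12\theta^4\nu u^2v,$$
$$1-\theta^2(u^2+v^2)+\tfrac12\theta^4(u^2v^2-\mu'v^2-\nu'u^2).$$
Adding them gives
$$\frac{2(1-\|x_j-y_\ell\|^2)}{\theta^4}=\mu uv^2+\mu'v^2+\nu u^2v+\nu'u^2-u^2v^2+E=\frac{\Delta(j,\ell)}{s_\ell^2t_j^2}+E .$$
Here $E=\theta^2E_1+\theta^4E_2$, where $E_1$ and $E_2$ are fixed polynomials in $\mu,\mu',\nu,\nu',u,v$.

Consider the numbers $\Delta(j,\ell)/(s_\ell^2t_j^2)$ together with zero, and let $\zeta$ be the smallest positive difference between two of them. Choose a rational $\theta$ so that $|E|<\zeta/2$ for all $j$ and $\ell$. The numbers $\zeta,E_1,E_2$ have polynomial encoding length, so $\theta$ can be chosen with polynomial length. All signs and strict comparisons are preserved, which proves (i) and (ii). ∎

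### Proof of Lemma 2

The polynomial $\psi(z)=z(4-2z)$ satisfies $\psi(1)=2$. It lies in $[0,1/4]$ on $[0,1/16]$ and is negative for $z\ge16$.

For product $k$, take $t_k=16^{-k}$ and $A_k(s)=\psi(16^ks)$. For segment $\ell=\{i,j\}$ with $i\le j$, take $s_\ell=16^{-j}$ and $B_\ell(t)=\psi(16^it)$. Then
$$\Delta(k,\ell)=\psi(16^{k-j})+\psi(16^{i-k})-1 .$$
If $k\in\{i,j\}$, this equals $1+\psi(16^{i-j})\ge1$. Otherwise both values of $\psi$ are at most $1/4$, so $\Delta(k,\ell)\le-1/2$. Apply Lemma 1. ∎

### Proof of Proposition 1

It is NP-hard to approximate the independence number of an $n$-vertex graph $G$ within $n^{1-\varepsilon}$ (Zuckerman 2007). We use the standard description of this number as $\max_S(|S|-e(S))$, where $e(S)$ counts the edges inside $S$. The description holds because deleting one endpoint of each such edge leaves an independent set.

Place the products as in Lemma 2, each with margin one. For each edge $ij$, include segment $\{i,j\}$ with weight one. For each vertex $j$, include segment $\{j\}$ with weight $n-\deg(j)$. Divide the weights by their total $M$ to obtain proportions, and set $K=(n-1)/M$.

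Each product is accepted by weight $n$. Summing over $S$ counts only the edges inside $S$ twice. Hence
$$M\,\Pi(S)=n|S|-e(S)-(n-1)|S|=|S|-e(S).$$
Any ratio for the assortment problem is therefore a ratio for the independence number. ∎

### Proof of Lemma 3

For an integer $H\ge2$, define
$$\psi_H(z)=z\left(\tfrac23+2^{n+1}H(1-z)\right),\qquad \kappa_H(X,a)=(2^{2n+4}H)^X\,2^a .$$
Let $z=\kappa_H(X,a)/\kappa_H(X',a')$, where $a,a'\in\{1,\dots,n\}$. There are four cases, and each bound follows by substitution.

| Case | Relation | Range of $z$ | $\psi_H(z)$ |
|---|---|---|---|
| I | $X<X'$ | $0<z\le1/(2^{n+4}H)$ | in $[0,1/4]$ |
| II | $X=X'$, $a<a'$ | $2^{-n}\le z\le1/2$ | $\ge H$ |
| III | $(X,a)=(X',a')$ | $z=1$ | $=2/3$ |
| IV | $(X,a)>(X',a')$ lexicographically | $z\ge2$ | $\le-H$ |

First set $t_j=\kappa_2(Y_j,b_j)$ and $B_j(t)=\psi_2(t/t_j)$. Next let
$$H=\left\lceil 2+\max_{i,j}|B_j(t_i)|+\max_{i,j}(t_i/t_j)^2\right\rceil ,$$
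and set $s_j=1/\kappa_H(X_j,a_j)$ and $A_i(s)=\psi_H(s/s_i)$. All these numbers have polynomial encoding length.

The table applies to $A_i(s_j)$ by comparing $(X_i,a_i)$ with $(X_j,a_j)$. It applies to $B_j(t_i)$, with $2$ in place of $H$, by comparing $(Y_i,b_i)$ with $(Y_j,b_j)$. We now evaluate $\Delta(i,j)=A_i(s_j)+B_j(t_i)-1$.

- If the first term is in Case IV, then $\Delta(i,j)<0$ by the choice of $H$.
- If the first term is in Case II, then $\Delta(i,j)>(t_i/t_j)^2$.
- If the first term is in Case I or III and the second is in Case II, then $\Delta(i,j)\ge1>(t_i/t_j)^2$, because $t_i<t_j$.
- If both terms are in Case III, then $i=j$ and $\Delta(j,j)=1/3$.
- In every remaining combination, one term is at most $2/3$ and the other is at most $1/4$. Thus $\Delta(i,j)\le-1/12$.

The second and third items cover exactly the pairs $i\to j$. For these pairs,
$$\Delta(i,j)/t_i^2>1/t_j^2>\Delta(j,j)/t_j^2>0 .$$
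Lemma 1 gives the stated types. ∎

### Proof of Proposition 2

Let $N=|\mathcal Q|$, and renumber the variables and labels to lie in $\{1,\dots,N\}$. Make $T=N^2$ copies of $\mathcal Q$, called *rounds*. In round $k$, the quadruple $(X,a,Y,b)$ becomes the product $((k-1)N+X,a,Y,b)$. Each round thus has its own left variables, and the right variables are shared. There are $n=N^3$ products.

Call a set of products *independent* if it contains no pair $i\to j$.

*Step 1: The largest independent set has size between $T\operatorname{val}(\mathcal Q)$ and $T(\operatorname{val}(\mathcal Q)+1)$.*

For the lower bound, take all copies of the quadruples that agree with an optimal labeling. They are independent, since $i\to j$ requires two different labels on one variable.

For the upper bound, let $I$ be independent. Call a round *mixed* if two members of $I$ in that round give some right variable $Y$ labels $b'<b$. Charge each mixed round to one such pair $(Y,b)$.

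Two rounds cannot be charged to the same pair. Otherwise the earlier round contains $i\in I$ giving $Y$ a label below $b$, and the later round contains $j\in I$ giving $Y$ the label $b$. Since $X_i<X_j$, we would have $i\to j$.

At most $N$ pairs $(Y,b)$ occur in $\mathcal Q$. There are therefore at most $N$ mixed rounds, and they contain at most $N^2=T$ members of $I$.

In any round, the members of $I$ give each left variable at most one label, by the first rule defining $\to$. In an unmixed round they do the same for the right variables. An unmixed round therefore contains at most $\operatorname{val}(\mathcal Q)$ members of $I$, which proves the upper bound.

*Step 2: Margins.* This step follows Aouad et al. (2018).

Number the products lexicographically, so that $i\to j$ implies $i<j$, and apply Lemma 3. Set
$$\pi_j=(2n)^j,\qquad M=\sum_{j=1}^n(2n)^{-j},\qquad \alpha_j=\frac{(2n)^{-j}}{M}.$$
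These margins and unit radii arise from $r_j=(2n)^n$, $Z_j=r_j+d$, and $c_j=r_j-\pi_j$.

For an assortment $S$, let $I(S)$ be the set of $j\in S$ for which no $i\in S$ has $i\to j$. This set is independent. If $j\in I(S)$, segment $j$ buys product $j$ and contributes one to $M\Pi(S)$. Every other segment buys nothing or a product with a lower index than its own, and contributes between $0$ and $1/(2n)$. Hence
$$|I(S)|\le M\Pi(S)\le|I(S)|+\tfrac12 .$$
If $S$ is independent, then $I(S)=S$. Step 1 now gives the result with $\Lambda=M/T$. ∎

### Proof of Corollary 1

The PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998) give a constant $\beta$ with the following property. For every integer $k\ge1$, a 3SAT formula of length $\sigma\ge2$ can be transformed in time $\sigma^{\beta k}$ into an instance $\mathcal Q$ and a number $Q_0$. If the formula is satisfiable, then $\operatorname{val}(\mathcal Q)=Q_0$. Otherwise $\operatorname{val}(\mathcal Q)\le2^{-k}Q_0$.

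Apply Proposition 2, so that $\log_2 n\le3\beta k\log_2\sigma$. Since $\operatorname{val}(\mathcal Q)\ge1$, we have $\Lambda\Pi^*\ge Q_0$ in the first case and $\Lambda\Pi^*\le3\cdot2^{-k}Q_0$ in the second. Any ratio $\rho<2^k/3$ therefore decides satisfiability.

For (a), take $k$ to be a sufficiently large constant.

For (b), take $k=\lceil(\log\sigma)^{2/\varepsilon}\rceil$. Then
$$(\log n)^{1-\varepsilon}=O\big(k^{(1+\varepsilon/2)(1-\varepsilon)}\big)=o(k),$$
and the total running time is quasi-polynomial in $\sigma$.

For (c), take $k=\lceil\sigma^{\gamma/2}\rceil$. Then $\log n/\log\log n=O(k/\gamma)$, so $n^{\delta/\log\log n}\le2^{k/2}$ for a small enough constant $\delta$. The total running time is $\sigma^{O(k)}=O(2^{\sigma^\gamma})$. ∎

### Proof of Lemma 4

Draw a line segment from each $x_j$ to each $y_\ell$. Put vertices at all endpoints and crossings, and merge overlapping pieces. This gives a connected planar graph with $O(n^2m^2)$ vertices. With Euclidean edge lengths, its distance from $x_j$ to $y_\ell$ is $\|x_j-y_\ell\|$.

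We next make the lengths rational. For a fixed $\ell$, a difference between two of the numbers $L_j-\|x_j-y_\ell\|$ is algebraic of degree at most four, with a defining polynomial of polynomial encoding length. Every nonzero difference therefore has absolute value at least some computable rational $\zeta>0$ of polynomial length.

Put $L_j'=L_j-j\zeta/(2n)$. Round the edge lengths to positive rationals so that every simple path changes in length by less than $\zeta/(4n)$. At vertex $z$, rank the products by the score $L'_j-\operatorname{dist}(x_j,z)$, breaking ties by index. At each $y_\ell$ this reproduces the customer's ranking, including its tie-breaking.

Suppose that $z'$ lies on a shortest path from $x_j$ to $z$. Moving from $z$ to $z'$ raises the score of $j$ by exactly $\operatorname{dist}(z,z')$, and raises any other score by at most that amount. Hence
$$j\succ_z i\quad\Longrightarrow\quad j\succ_{z'}i. \tag{3}$$

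By (3), a region $\Gamma_i(R)$ contains every shortest path from $x_i$ to one of its vertices. This proves (i).

For (ii), assign each vertex to its highest-ranked product in $R$. By (3), the vertices assigned to $j$, if any, are spanned by a shortest path tree rooted at $x_j$. These trees form the forest.

Let $z'$ be an ancestor of $z$ in the tree of $j$. If $z\notin\Gamma_i(R)$, then $j\succ_z i$. By (3), $j\succ_{z'}i$, so $z'\notin\Gamma_i(R)$. ∎

### Proof of Lemma 5

A path in a rooted forest is *vertical* if it runs from a vertex down to one of its descendants, possibly itself. We use three known facts.

1. A connected planar graph with a rooted spanning tree can be partitioned into vertical paths whose contraction gives a graph of treewidth at most 8 (Dujmović et al. 2020, Theorem 12 of the arXiv version).
2. A planar graph with no $q\times q$ grid minor has treewidth at most $6q-5$ (Robertson et al. 1994).
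3. Every tree decomposition of a graph with nonnegative vertex weights has a bag whose removal leaves no component with more than half the weight.

Choose $k-1$ edges that join the forest into a tree. Let $V_0$ consist of the roots, the endpoints of these edges, and all their ancestors. The set $V_0$ is connected and is a union of at most $2k$ paths that start at roots. Removing from each path the vertices of the earlier ones partitions $V_0$ into at most $2k$ vertical paths.

Contract $V_0$ to a single vertex. The remaining forest edges form a spanning tree rooted at that vertex. Apply Fact 1, and then remove the root from its path. This partitions the vertices outside $V_0$ into vertical paths of the original forest, with a quotient of treewidth at most 8.

Together, the two families of paths partition the original graph. Let $G'$ be the planar graph obtained by contracting each path, and give each node the total weight of its path. Deleting at most $2k$ nodes from $G'$ leaves treewidth at most 8.

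Put $q=9(\lfloor\sqrt{2k}\rfloor+1)$. A $q\times q$ grid minor of $G'$ would contain more than $2k$ disjoint $9\times9$ grid minors. One of them would avoid the deleted nodes, which is impossible because that grid has treewidth 9.

By Fact 2, $G'$ has a tree decomposition with bags of size at most $6q\le131\sqrt k$. Take the bag given by Fact 3, and let $W$ contain the lowest vertex of each of its paths. Deleting $W$ and all its ancestors deletes all these paths. ∎

### Proof of Proposition 3

*Step 1: What the algorithm optimizes.* Define $\mathcal F(C,0)=\{\varnothing\}$. For $h\ge1$, let $\mathcal F(C,h)$ consist of $\varnothing$ and all sets $R\cup\bigcup_e S_e$, where $(R,W)$ is an enumerated pair and $S_e\in\mathcal F(C_e,h-1)$.

Once $R$ is offered, product $i$ can affect only customers in $\Gamma_i(R)$. Regions from different groups are disjoint, and fixed costs are additive. Therefore
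$$\Phi\Big(O\cup R\cup\bigcup_e S_e\Big)-\Phi(O\cup R)=\sum_e\big[\Phi(O\cup R\cup S_e)-\Phi(O\cup R)\big].$$
By induction on $h$, $\text{Solve}(O,C,h)$ maximizes $\Phi(O\cup S)$ over $S\in\mathcal F(C,h)$. It remains to show that $\mathcal F(\mathcal N,h_0)$ contains a nearly optimal set. This is immediate if $\Phi^*=0$, so assume $\Phi^*>0$.

*Step 2: Contributions.* Fix an optimal assortment $S^*$. For $j\in S^*$, let
$$w_j=\sum_{\ell:\,j_\ell(S^*)=j}g_\ell(j)-K,$$
and write $w(S)=\sum_{j\in S}w_j$. Then $w(S^*)=\Phi^*$.

When products are removed, those that remain keep their customers. By Assumption 1, every other customer contributes a nonnegative term to (1). Thus
$$\Phi(S)\ge w(S)\quad\text{for all }S\subseteq S^*. \tag{4}$$

Let $w_0=\varepsilon\Phi^*/(2n)$ and $J_0=\{j\in S^*:w_j\ge w_0\}$. Then
$$(1-\varepsilon/2)\Phi^*\le w(J_0)\le\Phi^*<2^{h_0}w_0 .$$

*Step 3: If $J\subseteq C\cap J_0$ and $w(J)<2^hw_0$, then some $S\in\mathcal F(C,h)$ satisfies $S\subseteq J$ and $w(S)\ge(1-\eta)^hw(J)$.*

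We use induction on $h$. The claim is trivial for $J=\varnothing$, which covers $h=0$.

Otherwise draw $\omega$ products independently from $J$, with probabilities proportional to $w_j$, and let $R$ be the set drawn. Put $\lambda=\ln(2|V|)/\omega<1$.

For a vertex $z$, list $J$ in the order $\succ_z$, and take the shortest initial part with weight above $\lambda w(J)$. The sample misses this part with probability at most $e^{-\lambda\omega}=1/(2|V|)$. Hence some outcome $R$ meets the initial part for every $z$. Fix such an outcome. At every vertex $z$, the products $i\in J\setminus R$ with $z\in\Gamma_i(R)$ have total weight at most $\lambda w(J)$.

Place weight $w_j$ at $x_j$ for each $j\in J$. Apply Lemma 5 to the forest of Lemma 4(ii), obtaining $W$. The pair $(R,W)$ is among those enumerated.

Every $i\in J\setminus R$ has a nonempty region, because $w_i>0$ means that some segment ranks $i$ first in $S^*$. So the products of $J\setminus R$ that are not kept are those whose regions meet $W$. Their weight is at most
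$$131\sqrt\omega\,\lambda\,w(J)\le\eta\,w(J).$$

By Lemma 4(ii), the regions of kept products avoid all ancestors of $W$. By Lemma 4(i), the regions and locations of the products in one group $C_e$ therefore lie in a single component of the graph left by Lemma 5. It follows that
$$w(J\cap C_e)\le w(J)/2<2^{h-1}w_0 .$$

Apply the induction hypothesis to each $J\cap C_e$, and add $R$ to the resulting sets. Their union has weight at least
$$w(R)+(1-\eta)^{h-1}\sum_e w(J\cap C_e)\ge(1-\eta)^hw(J).$$

*Step 4: Conclusion.* Take $J=J_0$, $C=\mathcal N$, and $h=h_0$. By (4), the resulting set satisfies
$$\Phi(S)\ge(1-\eta h_0)(1-\varepsilon/2)\Phi^*\ge(1-\varepsilon)\Phi^* .$$
Each call makes at most $n(n+1)^\omega(|V|+1)^{131\sqrt\omega}$ recursive calls, and the depth is $h_0$. Since $\omega=O(\varepsilon^{-2}\log^4(nm/\varepsilon))$, the running time is as stated. ∎

### Proof of Proposition 4

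We use the grid-drawing technique familiar from unit disk graphs (Clark et al. 1990). Minimum vertex cover is NP-hard on planar graphs of maximum degree three (Garey and Johnson 1977). In polynomial time, such a graph can be drawn on a grid of polynomial size, with its edges following internally disjoint grid paths (Valiant 1981).

Scale the drawing by four, and put a product at every integer point on it. On each original edge, add one more product at the midpoint of the second unit step. Let $G$ be the graph joining consecutive products along the drawing.

Each original edge has received an even number of new vertices. The minimum cover size has therefore grown by exactly half the total number of new vertices. Computing the minimum cover size $k^*$ of $G$ is thus NP-hard.

Put a segment of proportion $1/m$ at the midpoint of each of the $m$ edges of $G$. The two ends of that edge are within distance $1/2$ of the segment, and every other product is farther than $3/5$. Let all margins be one.

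(a) Take radius $3/5$, $f=0$, and $K=1/(2m)$. Adding an endpoint of an uncovered edge increases profit. An optimal assortment is therefore a minimum vertex cover, and $\Pi^*=1-k^*/(2m)$.

(b) Given an integer $k_0\ge1$, take a radius so large that every segment accepts every product. Set $f(1)=f(2)=0$, $f(k)=m$ for $k\ge3$, and $K=1/(k_0+1/2)$.

If a nonempty $S$ is not a vertex cover, some segment buys its third or a later choice, so $\Pi(S)\le1-1-K<0$. If $S$ is a cover, then $\Pi(S)=1-K|S|$. Hence $\Pi^*>0$ if and only if $k^*\le k_0$. ∎
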